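\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\Rcf}{R_\textnormal{cf}}
\newcommand{\Rf}{R_\textnormal{f}}
\newcommand{\Rub}{R_\textnormal{ub}}

\begin{document}

\title{On the Gap to One Bit in the Capacity of the\\ Binary-Symmetric Parallel-Relay Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the network in which a source reaches a destination through $K$ parallel relays and every link is a binary symmetric channel. Its capacity $C$ is known to approach one bit as $K$ grows. We determine $1-C$ up to a constant factor, provided that all cross-over probabilities are bounded away from $1/2$ and those of the first hop are also bounded away from $0$. The gap has order $K^{-1/2}2^{-G}$, where $G$ is a sum of explicit exponents, one for each relay. Compress-and-forward attains this order, and the converse holds for all codes, including those in which the relays exploit the codebook. For identical relays with fixed cross-over probabilities $0<p_s<1/2$ and $0\le p_d<1/2$ on the two hops, it follows that no scheme saves more than a bounded number of relays over compress-and-forward, that forwarding has a suboptimal exponent whenever $p_d>0$, and that the cut-set bound has the wrong exponent exactly when $H(p_s)+H(p_d)>1$.
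\end{abstract}

\section{Introduction}

In the binary-symmetric parallel-relay (BSPR) network, a source broadcasts one bit per network use to $K$ relays over independent binary symmetric channels. Each relay has its own binary symmetric channel to the destination. Ong, Johnson, and Kellett~\cite{ojk} proved that, with identical relays, the capacity $C$ tends to one bit as $K\to\infty$, and that relays which only forward what they hear reach this limit. They also found the capacity of small networks, using decoding relays.

The limit does not distinguish good schemes from wasteful ones, since a scheme that switches off half of the relays reaches it too. To know how many relays a given rate requires, one needs the size of $1-C$. The bounds in~\cite{ojk} place this gap between two exponentials in $K$, whose exponents differ whenever the second hop is noisy. Our aim is to find the true exponent and the polynomial factor in front of it.

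Three lines of earlier work bear on this question. (a) Compress-and-forward~\cite{ceg} was extended to parallel relays by Schein~\cite{schein} and by Sanderovich et al.~\cite{sssk}, and to general networks by Lim et al.~\cite{nnc}. For conditionally independent observations and lossless relay links, it is optimal if the relays are \emph{oblivious}, that is, if they do not know the source's codebook~\cite{sssk,azcs}. (b) In the CEO problem of Berger, Zhang, and Viswanathan~\cite{bzv}, many agents describe noisy observations of a memoryless source. The error frequency decays exponentially, at a speed set by a trade-off between a Chernoff distance and a conditional mutual information. Our exponent comes from the same trade-off. (c) For relays that know the codebook, the cut-set bound has been improved for one relay (see, e.g.,~\cite{lo,egn}), and for two parallel relays by Wu et al.~\cite{wops} and recently by G\"und\"uz, Liu, and Liu~\cite{gll}.

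The converses in (a) and (b) rely on the input being memoryless from the relays' point of view. This fails for a codeword, each of whose bits may be a function of the others. The bounds in (c) concern one or two relays. As far as we know, even the exponent of $1-C$ has been open, except when the second hop is good enough to deliver essentially all of the relays' observations. Our main contribution is a converse for unrestricted relays that matches compress-and-forward up to a constant factor in $1-C$.

\subsection{Main Results}

The general results hold for $a$-regular networks (Definition~\ref{def:regular}). In these, all cross-over probabilities are at most $1/2-a$, and those of the first hop are at least $a$. The relays need not be identical.
\begin{itemize}
\item Theorem~\ref{thm:upper} gives the upper bound $C\le1-\kappa_1K^{-1/2}2^{-G}$ for every $K$. Here $G$ is defined in \eqref{eq:G}, and $\kappa_1>0$ depends only on $a$.
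\item Theorem~\ref{thm:lower} shows that compress-and-forward with binary symmetric test channels gives a lower bound of the same form, with another constant.
\end{itemize}
For identical relays with fixed $0<p_s<1/2$ and $0\le p_d<1/2$, we draw the following conclusions.
\begin{itemize}
\item Corollary~\ref{cor:relays} gives, up to an additive constant, the number of relays needed to come within $\zeta$ of one bit.
\item Corollary~\ref{cor:forward} shows that forwarding relays have the optimal exponent only if $p_d=0$.
\item Corollary~\ref{cor:cutset} shows that, for large $K$, the cut-set bound changes from exact to exponentially loose in $1-C$ as $H(p_s)+H(p_d)$ crosses $1$.
\end{itemize}

\section{Channel Model and Notation}

We use the model of~\cite{ojk}. The source sends $U\in\{0,1\}$. Relay $i\in\{1,\dots,K\}$ receives $V_i$ and sends $X_i\in\{0,1\}$, and the destination receives $Y_1,\dots,Y_K$, where
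\begin{equation}
V_i=U\oplus Z_i,\qquad Y_i=X_i\oplus E_i .
\end{equation}
The noise bits are independent across links and over time, with $\Pr\{Z_i=1\}=p_{s,i}$ and $\Pr\{E_i=1\}=p_{i,d}$.

A code of length $n$ maps a uniform message to $n$ source bits. Each relay sends arbitrary functions of its past received bits, and the destination estimates the message from all of its observations. The capacity $C$ is the supremum of the rates, in bits per network use, at which the average error probability can be made to vanish.

For a variable $A$, we write $A[t]$ for its value at time $t$, $\boldsymbol A$ for the sequence of length $n$, and $A[{<}t]$ and $A[{>}t]$ for the parts before and after time $t$. A bar collects the relays: $\bar A=(A_1,\dots,A_K)$. The binary entropy function is $H(p)$, and $p*\delta\triangleq p(1-\delta)+(1-p)\delta$. The capacity of the $i$th relay-to-destination link is $c_i\triangleq1-H(p_{i,d})$.

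\begin{definition}\label{def:regular}
Let $0<a<1/4$. A BSPR network is \emph{$a$-regular} if $a\le p_{s,i}\le\frac12-a$ and $0\le p_{i,d}\le\frac12-a$ for all $i$. It is \emph{symmetrical} if all relays have the same pair $(p_{s,i},p_{i,d})=(p_s,p_d)$.
\end{definition}

Constants hidden in $O(\cdot)$, $\Omega(\cdot)$, and $\Theta(\cdot)$ depend only on $a$. So does the threshold in the phrase ``for large $K$''. In particular, neither depends on the code or its length.

For $0<p\le1/2$ and $0\le\delta\le1/2$, let
\begin{equation}
B(p)\triangleq-\log\big(2\sqrt{p(1-p)}\big),\qquad r_p(\delta)\triangleq H(p*\delta)-H(\delta).
\end{equation}
Suppose that a relay with $p_{s,i}=p$ quantizes $V$ to $\hat V$ through a binary symmetric test channel with cross-over probability $\delta$. Then $r_p(\delta)=I(V;\hat V|U)$, and $B(p*\delta)$ is the Bhattacharyya distance of the channel from $U$ to $\hat V$. Allowing time sharing, define for $c\ge0$
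\begin{equation}\label{eq:Gamma}
\Gamma(p,c)\triangleq\max\big\{\E\,B(p*\Delta):\ \E\,r_p(\Delta)\le c\big\},
\end{equation}
where $\Delta$ ranges over random variables with values in $[0,1/2]$. The exponent of the network is
\begin{equation}\label{eq:G}
G\triangleq\sum_{i=1}^K\Gamma(p_{s,i},c_i).
\end{equation}

\begin{lemma}\label{lem:Gamma}
Let $0<p<1/2$. The maximum in \eqref{eq:Gamma} is attained by a $\Delta$ with at most two values. The function $\Gamma(p,\cdot)$ is concave and nondecreasing, and
\[
\min\{1,c/H(p)\}\,B(p)\le\Gamma(p,c)\le B(p),
\]
with equality on the right if and only if $c\ge H(p)$. In particular, $G=\Theta(K)$ for $a$-regular networks.
\end{lemma}

\begin{IEEEproof}
The curve $\delta\mapsto(r_p(\delta),B(p*\delta))$ is compact and connected. Its convex hull is therefore compact and, by the Fenchel--Eggleston theorem, consists of mixtures of two points of the curve. Concavity follows by mixing, and monotonicity is clear. The left inequality follows by mixing $\delta=0$ with $\delta=1/2$. Finally, $B$ is strictly decreasing. Hence $\E B(p*\Delta)\le B(p)$, with equality only for $\Delta=0$, and $r_p(0)=H(p)$.
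\end{IEEEproof}

\section{An Upper Bound to Capacity}

The cut-set bound of~\cite[Thm.~1]{ojk} is
\begin{equation}\label{eq:cutset}
C\le\Rub\triangleq\min\Big\{I(U;\bar V),\ \sum_{i=1}^Kc_i\Big\},
\end{equation}
where $U$ has the uniform distribution, which maximizes $I(U;\bar V)$. In a large network the second term is inactive, so this bound ignores the noise on the second hop. The next bound accounts for it.

\begin{theorem}\label{thm:upper}
For each $0<a<1/4$ there is a $\kappa_1>0$ such that every $a$-regular BSPR network, with any number $K\ge1$ of relays, satisfies
\begin{equation}
C\le1-\kappa_1K^{-1/2}2^{-G}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:upper}.
\end{IEEEproof}

The idea is as follows. The gap $1-C$ is large if many binary words other than the codeword explain the destination's observations. We construct such a word bit by bit. We keep the observations fixed, redraw the first-hop noise, and occasionally flip a source bit about which the relays, taken together, are misleading. Each flip contributes a constant to the gap.

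The frequency of flips can be estimated as long as the relays stay conditionally independent and their future noise stays nearly unbiased. Checking at every time whether the relays are misleading would reveal too much about them. We therefore check only rarely, in particular when a trial draw of the noise has unusually many ones. The trial draw is almost always kept as the actual noise, and the actual noise at one time says nothing about the noise at later times.

\begin{remark}
The proof uses the second hop only through its independence across relays and the inequality $I(\bV_i;\bY_i)\le nc_i$. It therefore also applies to noncausal relays, and to lossless links of the same capacities $c_i$ (the primitive diamond model of~\cite{wops,gll}, with $K$ relays).
\end{remark}

\section{A Lower Bound to Capacity}

We now let the relays compress their observations. Let $Q$ be a time-sharing variable with a finite alphabet. Let $U,X_1,\dots,X_K$ be uniform bits, independent of each other and of $Q$. Given $Q$, let each $\hat V_i$ be obtained from $V_i$ through an independent binary symmetric test channel with cross-over probability $\delta_i(Q)$. With these choices, the noisy network coding theorem~\cite[Thm.~1]{nnc} states that every rate below
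\begin{equation}\label{eq:nnc}
\min_{\mathcal M\subseteq\{1,\dots,K\}}\Big\{I(U;\hat V_{\mathcal M^c}|Q)+\sum_{i\in\mathcal M}\big[c_i-I(V_i;\hat V_i|U,Q)\big]\Big\}
\end{equation}
is achievable; see also~\cite{sssk}. Let $\Rcf$ be the supremum of \eqref{eq:nnc} over $Q$ and the $\delta_i(\cdot)$.

\begin{theorem}\label{thm:lower}
For each $0<a<1/4$ there is a $\kappa_2<\infty$ such that every $a$-regular BSPR network satisfies
\begin{equation}
C\ge\Rcf\ge1-\kappa_2K^{-1/2}2^{-G}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:lower}.
\end{IEEEproof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together give, uniformly over $a$-regular networks,
\begin{equation}\label{eq:main}
1-C=\Theta\big(K^{-1/2}2^{-G}\big).
\end{equation}

\section{Capacity vs.\ Number of Relays}

Throughout this section the network is symmetrical, with fixed $0<p_s<1/2$ and $0\le p_d<1/2$. It is then $a$-regular for an $a$ that does not depend on $K$. Write $c=1-H(p_d)$ and $\Gamma=\Gamma(p_s,c)$, so that $G=K\Gamma$.

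\subsection{Compressing Relays}

\begin{corollary}\label{cor:relays}
There is an integer $k_0=k_0(p_s,p_d)$ such that, for every $K$, the rate $\Rcf$ with $K+k_0$ relays is at least the capacity with $K$ relays. Moreover, as $\zeta\to0$, the least $K$ for which $C\ge1-\zeta$ is
\begin{equation}
\frac{\log(1/\zeta)-\frac12\log\log(1/\zeta)}{\Gamma}+O(1).
\end{equation}
\end{corollary}

\begin{IEEEproof}
For the first claim, take $2^{k_0\Gamma}\ge\kappa_2/\kappa_1$. By \eqref{eq:main}, the least $K$ in the second claim satisfies $K\Gamma+\frac12\log K=\log(1/\zeta)+O(1)$. This implies $\log K=\log\log(1/\zeta)+O(1)$, and the formula follows.
\end{IEEEproof}

\subsection{Forwarding Relays}

Forwarding relays turn the network into $K$ parallel binary symmetric channels with a common input and cross-over probability $p_s*p_d$. They achieve $\Rf=I(U;\bar Y)$ with $U$ uniform~\cite[Thm.~3]{ojk}.

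\begin{corollary}\label{cor:forward}
We have $1-\Rf=\Theta(K^{-1/2}2^{-KB(p_s*p_d)})$. If $p_d>0$, then $B(p_s*p_d)<\Gamma$.
\end{corollary}

\begin{IEEEproof}
In the network with parameters $(p_s*p_d,0)$, forwarding meets \eqref{eq:cutset}, so that network has capacity $\Rf$. The first claim follows from \eqref{eq:main} and Lemma~\ref{lem:Gamma}. Next, $r_{p_s}(p_d)=H(p_s*p_d)-H(p_d)<c$. If $p_d>0$, a constant $\Delta$ slightly below $p_d$ is thus feasible in \eqref{eq:Gamma}, and it gives a value above $B(p_s*p_d)$.
\end{IEEEproof}

As $\zeta\to0$, forwarding therefore needs more relays than necessary by the factor $\Gamma/B(p_s*p_d)$.

\subsection{The Cut-Set Bound}

\begin{corollary}\label{cor:cutset}
We have $1-\Rub=\Theta(K^{-1/2}2^{-KB(p_s)})$, and:
\begin{enumerate}
\item If $H(p_s)+H(p_d)>1$, then $\Gamma<B(p_s)$, and $(1-C)/(1-\Rub)$ grows exponentially in $K$.
\item If $H(p_s)+H(p_d)=1$, this ratio is bounded.
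\item If $H(p_s)+H(p_d)<1$, then $C=\Rub=I(U;\bar V)$ for all $K\ge1/(1-H(p_s)-H(p_d))$.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
For $K\ge1/c$ we have $\Rub=I(U;\bar V)$, which is the forwarding rate of the network with parameters $(p_s,0)$. Corollary~\ref{cor:forward}, Lemma~\ref{lem:Gamma}, and \eqref{eq:main} then give all claims except the last.

For the last, take $\hat V_i=V_i$ in \eqref{eq:nnc}. A set with $|\mathcal M^c|=k$ gives $I(U;V_1,\dots,V_k)+(K-k)(c-H(p_s))$. This is concave in $k$, because the increments $H(V_k|V_1,\dots,V_{k-1})-H(p_s)$ of the first term are nonincreasing. The minimum is therefore at $k=0$ or $k=K$, and it equals $\min\{K(c-H(p_s)),I(U;\bar V)\}=I(U;\bar V)$.
\end{IEEEproof}

\begin{remark}
The third case is the familiar one in which Slepian--Wolf coding~\cite{sw} delivers all the relays' observations (cf.~\cite{schein}). We include it to show that the threshold in the first case is sharp.
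\end{remark}

\subsection{Numerical Examples}

Table~\ref{tab:exp} lists the exponents for the two symmetrical networks plotted in~\cite{ojk}. In the first, the cut-set bound is the capacity for $K\ge17$, and forwarding asymptotically uses almost twice as many relays as needed. In the second, $H(p_s)+H(p_d)>1$. The lower estimate of $\Gamma$ comes from taking $\Delta=0.05$ with probability $0.712$ and $\Delta=1/2$ otherwise. Here forwarding asymptotically uses more than five times as many relays as needed.

\begin{table}[h]
\renewcommand{\arraystretch}{1.3}
\caption{Exponents of the gap to one bit, in bits per relay}
\label{tab:exp}
\centering
\begin{tabular}{c|ccc}
\hline
$(p_s,p_d)$ & Forwarding, $B(p_s*p_d)$ & Capacity, $\Gamma$ & Cut-set bound, $B(p_s)$\\
\hline
$(0.1,\,0.1)$ & $0.380$ & $0.737$ & $0.737$\\
$(0.05,\,0.3)$ & $0.100$ & $0.548\le\Gamma<B(p_s)$ & $1.198$\\
\hline
\end{tabular}
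\end{table}

\section{Reflection}

We have found the order of $1-C$ for $a$-regular BSPR networks. Relays that ignore the codebook attain this order. Partial decoding, structured codes, and hybrid schemes can therefore reduce the gap by at most a constant factor, however many relays there are. With identical relays, that factor is worth a bounded number of additional relays.

We have not determined the constant in \eqref{eq:main}, and we have made no attempt to optimize $\kappa_1$ and $\kappa_2$. Theorem~\ref{thm:upper} is thus not meant to compete numerically with~\cite{wops,gll} at $K=2$. We leave open whether $(1-\Rcf)/(1-C)$ tends to one when arbitrary test channels are allowed, and what happens when the cross-over probabilities leave every $a$-regular range as $K$ grows.

\appendices

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

In all appendices, information is measured in nats. Thus $H$, $B$, $r_p$, $c_i$, $\Gamma$, and $G$ are multiplied by $\ln2$, and $2^{-G}$ becomes $e^{-G}$. Put $\theta\triangleq\ln\frac{1-a}{a}$. We use the Berry--Esseen theorem in the following form~\cite{shev}. If a sum of independent variables has variance $\sigma^2>0$, and each summand stays within $h$ of its mean, then its distribution function is within $h/\sigma$ of the Gaussian one with the same mean and variance.

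Building a coupling one coordinate at a time is a standard way to prove transportation and reverse Brascamp--Lieb inequalities~\cite{marton,lccv}. The closely related reverse hypercontractive inequality was applied to relay channels in~\cite{lo}. The particular coupling below is designed to keep the relays conditionally independent.

\subsection{Reduction to a Sum over Flip Patterns}

Fix a code of length $n$, and let
\[
\varepsilon\triangleq\ln2-\tfrac1nI(\bU;\bar\bY).
\]
By Fano's inequality it suffices to prove that $\varepsilon=\Omega(K^{-1/2}e^{-G})$.

By data processing, $\varepsilon\ge H(U|\bar V)$ for a single uniform input $U$. All posterior probabilities of $U$ given $\bar V$ are at least $a^K/2$, so the claim holds for bounded $K$. We may thus take $K$ large. Since $G=\Theta(K)$, we may also assume that $\varepsilon\le K^{-8}$. Then
\begin{equation}\label{eq:highrate}
H(\bU)\ge n(\ln2-K^{-8}).
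\end{equation}

Let $P$ be the law induced by the code. Under $P$, the pairs $(\bZ_i,\bY_i)$ are independent given $\bU$. Define
\begin{align*}
L_i(0)&\triangleq\frac{p_{s,i}}{1-p_{s,i}},& L_i(1)&\triangleq\frac{1-p_{s,i}}{p_{s,i}},\\
\mu_{i,t}(z)&\triangleq P\big(Z_i[t]=z\,\big|\,\bU,\bY_i,Z_i[{<}t]\big),& m_i[t]&\triangleq\sum_{z}\mu_{i,t}(z)L_i(z).
\end{align*}
Both $L_i$ and $m_i[t]$ lie in $[e^{-\theta},e^\theta]$, and $\E L_i(Z_i[t])=1$. For $s\in\{0,1\}$ and $\bar z\in\{0,1\}^K$, put
\[
m[t]\triangleq\prod_im_i[t],\qquad\bar\mu_t(\bar z)\triangleq\prod_i\mu_{i,t}(z_i),\qquad w_t(s,\bar z)\triangleq\bar\mu_t(\bar z)\prod_iL_i(z_i)^s .
\]
These are functions of $\bU$, $\bar\bY$, and the noise before time $t$.

The relay maps define $P(\bar{\boldsymbol y}|\boldsymbol u)$ for every binary word $\boldsymbol u$, whether or not it is a codeword. Replacing the output law in $I(\bU;\bar\bY)$ by $2^{-n}\sum_{\boldsymbol u}P(\cdot|\boldsymbol u)$ can only increase the expected log-likelihood ratio. Also, flipping $U[t]$ multiplies the probability of a given $\bV_i$ by $L_i(Z_i[t])$. Hence
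\begin{equation}\label{eq:sum}
n\varepsilon\ge\E\ln\sum_{\boldsymbol s\in\{0,1\}^n}\frac{P(\bar\bY|\bU\oplus\boldsymbol s)}{P(\bar\bY|\bU)}
=\E\ln\sum_{\boldsymbol s,\bar{\boldsymbol z}}\prod_{t=1}^nw_t(s[t],\bar z[t]).
\end{equation}
The last sum runs over noise sequences of positive probability given $(\bU,\bar\bY)$, and $w_t$ is evaluated at the past $\bar z[{<}t]$.

\subsection{Two Lemmas}

For $x>0$, define
\[
\psi(x)\triangleq\frac{1+x}{2}\ln\frac{1+x}{2\sqrt x}\ \ge0 .
\]
The first lemma concerns a single relay. It is proved in Appendix~\ref{app:single}.

\begin{lemma}\label{lem:single}
If \eqref{eq:highrate} holds, then under $P$, for every $i$,
\[
\frac1n\sum_{t=1}^n\E\,\psi(m_i[t])\le\Gamma(p_{s,i},c_i)+O(1/K).
\]
\end{lemma}

The second lemma concerns a single time. It is proved in Appendix~\ref{app:product}.

\begin{lemma}\label{lem:product}
Let $(m_i,T_i)$, $1\le i\le K$, be independent pairs with finitely many values in $[e^{-\theta},e^\theta]^2$, and suppose that $\E[T_i|m_i]=m_i$. Put
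\[
m=\prod_im_i,\qquad\Psi=\sum_i\E\psi(m_i),\qquad b=\sum_i|\E m_i-1| .
\]
There are constants $\kappa,A>0$, depending only on $a$, such that:
\begin{enumerate}
\item[(i)] $\E\min\{1,m\}\ge\kappa K^{-1/2}e^{-\Psi-Ab}$.
\item[(ii)] If $K$ is large, $\Psi\ge K^{3/4}$, and $b\le3\ln K$, then the same lower bound holds for
\[
\E\Big[\min\{1,m\}\,\mathbf 1\Big\{\sum_iT_i\ge K+K^{2/3}\Big\}\Big].
\]
\end{enumerate}
\end{lemma}

\subsection{The Coupling}

Set
\[
\omega\triangleq K^{-3},\qquad\rho\triangleq e^{-2G/3},\qquad\mathcal A\triangleq\Big\{\bar z:\sum_iL_i(z_i)\ge K+K^{2/3}\Big\}.
\]
Note that $\rho$ is exponentially small in $K$.

Draw $(\bU,\bar\bY)$ from $P$. For $t=1,\dots,n$, we generate a flip indicator $S[t]$, a new noise vector $\bar Z[t]$, and a record $\Xi_t$. Call the resulting law $\tilde P$. For the rest of this appendix, probabilities, expectations, and entropies refer to $\tilde P$ unless $P$ is named. The functions $\mu_{i,t}$, $m_i[t]$, and $w_t$ are evaluated at the new noise.

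Define the history $F_t\triangleq(\bU,\bar Z[{<}t],\Xi_1,\dots,\Xi_{t-1})$, and let
\[
g_t\triangleq\E\big[\min\{1,m[t]\}\,\big|\,F_t\big],\qquad\lambda_t\triangleq\min\{1,\rho/g_t\}.
\]
Round $m_i[t]$ down to $\hat m_i\triangleq\exp(\lfloor K\ln m_i[t]\rfloor/K)$, which has $O(K)$ possible values. The product $\hat m=\prod_i\hat m_i$ satisfies $m[t]/e\le\hat m\le m[t]$.

At time $t$, independently of everything so far, choose a mode $J_t$. It is \emph{normal} with probability $1-2\omega$, \emph{forced} with probability $\omega$, and \emph{repair} with probability $\omega$. In the normal and forced modes, proceed as follows.
\begin{enumerate}
\item Draw trial bits $Z_i'\sim\mu_{i,t}$ independently. Call the time \emph{examined} if the mode is forced or if $\bar Z'\in\mathcal A$.
\item If the time is examined, set $S[t]=1$ with probability $\lambda_t\min\{1,\hat m\}/e$. In all other cases set $S[t]=0$.
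\item If $S[t]=0$, set $\bar Z[t]=\bar Z'$. If $S[t]=1$, draw the $Z_i[t]$ independently from the tilted laws $\mu^+_{i,t}(z)\triangleq\mu_{i,t}(z)L_i(z)/m_i[t]$.
\end{enumerate}
In the repair mode, set $S[t]=0$ and draw the $Z_i[t]$ independently from
\begin{equation}\label{eq:repair}
\mu^{\rm r}_{i,t}(z)\triangleq\mu_{i,t}(z)+\frac1\omega\Big(\Pr\{S[t]=1,Z_i'=z\,|\,F_t,\bY_i\}-\Pr\{S[t]=1\,|\,F_t,\bY_i\}\,\mu^+_{i,t}(z)\Big).
\end{equation}
The two probabilities here involve only the other two modes, so the definition is not circular.

At an examined time, the record is $\Xi_t=(J_t,\bar Z',\hat m_1,\dots,\hat m_K,S[t])$. In the repair mode, it is $\Xi_t=J_t$. Otherwise it is blank. In each case $\Xi_t$ determines $S[t]$.

We show by induction on $t$ that the construction is well defined and has the following properties.
\begin{enumerate}
\item[(P1)] Given $F_t$, the sequences $\bY_1,\dots,\bY_K$ are independent.
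\item[(P2)] $\mu^{\rm r}_{i,t}$ is a probability distribution, and $\mu^{\rm r}_{i,t}(z)=(1+O(\rho/\omega))\,\mu_{i,t}(z)$.
\item[(P3)] $\Pr\{Z_i[t]=z\,|\,F_t,\bY_i\}=\mu_{i,t}(z)$.
\end{enumerate}
Property (P1) holds for $t=1$. Suppose that it holds at time $t$. Given $F_t$, changing $\bY_i$ changes $\min\{1,m[t]\}$ by a factor of at most $e^{2\theta}$. Therefore
\[
\Pr\{S[t]=1,Z_i'=z\,|\,F_t,\bY_i\}\le\mu_{i,t}(z)\,\lambda_t\,\E[\min\{1,m[t]\}\,|\,F_t,\bY_i]\le e^{2\theta}\rho\,\mu_{i,t}(z).
\]
Also $\mu^+_{i,t}\le e^{2\theta}\mu_{i,t}$, and the bracket in \eqref{eq:repair} sums to zero over $z$. This proves (P2) for large $K$. Adding the contributions of the three modes gives (P3), by \eqref{eq:repair}. All draws lie in the support of $\mu_{i,t}$, so $\mu_{i,t+1}$ is defined.

Finally, fix $F_t$ and a value of $(\bar Z[t],\Xi_t)$, and consider the probability of this value given $(F_t,\bar\bY)$. It is a product of factors of two kinds. The probabilities of the mode and of the decision in Step~2 are determined by $F_t$ and the record. Every other factor depends on a single $\bY_i$: it is a value of $\mu_{i,t}$, $\mu^+_{i,t}$, or $\mu^{\rm r}_{i,t}$, or the indicator that $\hat m_i$ has its recorded value. Bayes' rule now gives (P1) at time $t+1$. (This is the rectangle property of communication protocols~\cite{kn}.)

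By (P3), each triple $(\bU,\bY_i,\bZ_i)$ has the same law under $\tilde P$ as under $P$. Lemma~\ref{lem:single} therefore gives
\begin{equation}\label{eq:Psi}
\frac1n\sum_t\E\Psi_t\le G+O(1),\qquad\text{where }\Psi_t\triangleq\sum_i\E[\psi(m_i[t])\,|\,F_t].
\end{equation}
We note two further bounds. By Step~2, the flip probability $\sigma_t\triangleq\Pr\{S[t]=1|F_t,\bar\bY,J_t\}$ satisfies
\begin{equation}\label{eq:sigma}
\sigma_t\le\min\{1,m[t]\}/e,\qquad\E\sigma_t\le\rho .
\end{equation}
By (P2), and since relative entropy is at most the $\chi^2$-divergence,
\begin{equation}\label{eq:repaircost}
\sum_iD(\mu^{\rm r}_{i,t}\|\mu_{i,t})=O(K\rho^2/\omega^2).
\end{equation}

\subsection{Each Flip Contributes to the Gap}

For nonnegative weights $w$ and any random variable $X$ on their support, $\ln\sum_xw(x)\ge\E\ln w(X)+H(X)$. Apply this in \eqref{eq:sum} with $X=(\bS,\bar\bZ)$, conditionally on $(\bU,\bar\bY)$. Let $k_t$ be the law of $(S[t],\bar Z[t])$ given $(F_t,\bar\bY,J_t)$. The chain rule, and the fact that conditioning reduces entropy, give
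\[
n\varepsilon\ge\sum_t\E\ln\frac{w_t(S[t],\bar Z[t])}{k_t(S[t],\bar Z[t])}.
\]
In the normal and forced modes, we have
\[
k_t(0,\bar z)\le\bar\mu_t(\bar z)=w_t(0,\bar z),\qquad k_t(1,\bar z)=\frac{\sigma_t\,w_t(1,\bar z)}{m[t]}\le\frac{w_t(1,\bar z)}{e}.
\]
In these modes the logarithm is therefore at least $S[t]$. In the repair mode, its conditional mean is the negative of the left side of \eqref{eq:repaircost}. Hence
\begin{equation}\label{eq:flips}
\varepsilon\ge\frac1n\sum_t\Pr\{S[t]=1\}-O(K\rho^2/\omega).
\end{equation}

\subsection{The History Leaves the Noise Nearly Unbiased}

Let $b_t\triangleq\sum_i\big|\E[m_i[t]\,|\,F_t]-1\big|$. We show that
\begin{equation}\label{eq:bias}
\frac1n\sum_t\E b_t=O(1).
\end{equation}

First we compare $\tilde P$ with $P$. In the normal and forced modes, the law of $\bar Z[t]$ given $(F_t,\bar\bY,J_t)$ is a mixture of two laws, with weights $1-\sigma_t$ and $\sigma_t$. The first is at most $\bar\mu_t/(1-\sigma_t)$, and the second is at most $e^{2\theta K}\bar\mu_t$. By convexity, the divergence of the mixture from $\bar\mu_t$ is at most $(1+2\theta K)\sigma_t$. In the repair mode, \eqref{eq:repaircost} applies. The chain rule, convexity, and \eqref{eq:sigma} give
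\begin{equation}\label{eq:div}
D\big(\tilde P_{\bU\bar\bY\bar\bZ}\,\big\|\,P_{\bU\bar\bY\bar\bZ}\big)=O(nK\rho).
\end{equation}

Next we bound the entropy of the records. Under $P$, the vectors $\bar Z[t]$ are independent, and Hoeffding's inequality~\cite{hoeffding} gives $P(\bar Z[t]\in\mathcal A)\le e^{-\Omega(K^{1/3})}$. By \eqref{eq:div} and Pinsker's inequality,
\[
\frac1n\sum_t\Pr\{\bar Z[t]\in\mathcal A\}\le e^{-\Omega(K^{1/3})}+O(\sqrt{K\rho}).
\]
If $\Xi_t$ is not blank, then the mode is not normal, or $S[t]=1$, or $\bar Z[t]\in\mathcal A$. Averaged over $t$, a nonblank record thus has probability at most $3\omega$ for large $K$. A record has $e^{O(K\ln K)}$ possible values. By concavity of the binary entropy function,
\begin{equation}\label{eq:records}
\sum_tH(\Xi_t)=O(n\omega K\ln K).
\end{equation}

Each $Z_i[t]$ is still Bernoulli with parameter $p_{s,i}$. Hence $n\sum_iH(p_{s,i})-H(\bar\bZ|\bU)$ equals $D(\tilde P_{\bU\bar\bZ}\|P_{\bU\bar\bZ})$, which is $O(nK\rho)$ by \eqref{eq:div}. Moreover,
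\[
\sum_{t,i}H(Z_i[t]\,|\,F_t)\ge H(\bar\bZ\,|\,\bU,\Xi_1,\dots,\Xi_n)\ge H(\bar\bZ|\bU)-\sum_tH(\Xi_t).
\]
With \eqref{eq:records}, this gives $\sum_{t,i}I(Z_i[t];F_t)=O(n\omega K\ln K)$.

By (P3), $\E[m_i[t]\,|\,F_t]=\E[L_i(Z_i[t])\,|\,F_t]$. By Pinsker's inequality, the mean square deviation of this quantity from $1$ is $O(I(Z_i[t];F_t))$. The Cauchy--Schwarz inequality then gives $\frac1n\sum_t\E b_t=O(\sqrt{\omega K^2\ln K})$, which proves \eqref{eq:bias}.

\subsection{Counting the Flips}

Fix $F_t$. By (P1), Lemma~\ref{lem:product} applies in the normal mode to the pairs $(m_i[t],L_i(Z_i'))$, with $\Psi=\Psi_t$ and $b=b_t$. By construction,
\begin{equation}\label{eq:flipprob}
\Pr\{S[t]=1|F_t\}\ge e^{-2}\lambda_t\Big(\omega g_t+(1-2\omega)\,\E\big[\min\{1,m[t]\}\mathbf 1\{\bar Z'\in\mathcal A\}\,\big|\,F_t,J_t=\text{normal}\big]\Big).
\end{equation}
Put $x_t\triangleq\Psi_t+(A+1)b_t\ge0$. There are three cases.
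\begin{itemize}
\item If $g_t>\rho$, the first term of \eqref{eq:flipprob} equals $e^{-2}\omega\rho$.
\item If $g_t\le\rho$ and $b_t>3\ln K$, then $\lambda_t=1$ and $\omega\ge e^{-b_t}$. By Lemma~\ref{lem:product}(i), the first term is $\Omega(K^{-1/2}e^{-x_t})$.
\item If $g_t\le\rho$ and $b_t\le3\ln K$, then $\lambda_t=1$, and Lemma~\ref{lem:product}(i) forces $\Psi_t\ge2G/3-O(\ln K)\ge K^{3/4}$. By Lemma~\ref{lem:product}(ii), the second term is $\Omega(K^{-1/2}e^{-x_t})$.
\end{itemize}
In all cases,
\begin{equation}\label{eq:min}
\Pr\{S[t]=1|F_t\}=\Omega\big(\min\{\omega\rho,\,K^{-1/2}e^{-x_t}\}\big).
\end{equation}

By \eqref{eq:Psi} and \eqref{eq:bias}, there is a number $x_0$ with $G\le x_0\le G+O(1)$ and $\frac1n\sum_t\E x_t\le x_0$. The affine function
\[
x\mapsto K^{-1/2}e^{-x_0}(1+x_0-x)
\]
is a tangent to $K^{-1/2}e^{-x}$, so it lies below that function. For $x\ge0$ it is at most $O(\sqrt K e^{-G})$, which is less than $\omega\rho$ for large $K$. It thus lies below the minimum in \eqref{eq:min}. Averaging gives
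\[
\frac1n\sum_t\Pr\{S[t]=1\}=\Omega(K^{-1/2}e^{-G}).
\]
The error term in \eqref{eq:flips} is $O(K^4e^{-4G/3})$, which is of smaller order. Hence $\varepsilon=\Omega(K^{-1/2}e^{-G})$, as required. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:single}}\label{app:single}

We work under $P$, drop the relay index, and write $p=p_{s,i}$. By Lemma~\ref{lem:Gamma}, there is a slope $\beta$ with $0\le\beta\le\Gamma(p,c)/c=O(1)$ such that
\begin{equation}\label{eq:support}
\Gamma(p,r)-\beta r\le\Gamma(p,c)-\beta c\qquad\text{for all }r\ge0.
\end{equation}
Let $d(\cdot\|\cdot)$ be the binary divergence, and define
\[
f(x)\triangleq\psi\big((1-x)L(0)+xL(1)\big)-\beta\,d(x\|p),\qquad0\le x\le1 .
\]
Then $|f(x)|=O(1)$ and $|f(x)-f(x')|=O(|x-x'|^{1/2})$. Put $\pi_t\triangleq\mu_t(1)$. By the chain rule and the Markov chain $\bU\to\bV\to\boldsymbol X\to\bY$,
\[
\sum_t\E\,d(\pi_t\|p)=I(\bZ;\bY|\bU)\le I(\bV;\bY)\le nc .
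\]
It is therefore enough to prove that
\begin{equation}\label{eq:fgoal}
\frac1n\sum_t\E f(\pi_t)\le\Gamma(p,c)-\beta c+O(1/K).
\end{equation}
We hide a small fraction of the codeword. This hardly changes $\pi_t$, but it makes $U[t]$ nearly uniform and independent of what remains visible.

\emph{Step 1: Hiding part of the codeword.}
Let $\tilde\bU$ be $\bU$ with each symbol erased independently with probability $\eta\triangleq K^{-4}$. Define
\[
O_t\triangleq\big(\bY,U[{<}t],\tilde U[{>}t],V[{<}t]\big),\qquad\pi_t'\triangleq\Pr\{Z[t]=1\,|\,U[t],O_t\}.
\]
The erasure pattern is independent of all channel variables, so $\pi_t=\Pr\{Z[t]=1|\bU,O_t\}$. By Pinsker's inequality,
\begin{align*}
2\,\E(\pi_t-\pi_t')^2&\le H(V[t]\,|\,U[t],O_t)-H(V[t]\,|\,\bU,O_t)\\
&\le H\big(V[t]\,\big|\,\tilde\bU,\bY,V[{<}t]\big)-H\big(V[t]\,\big|\,\bU,\bY,V[{<}t]\big).
\end{align*}
The second line uses the fact that the first $t$ symbols of $\tilde\bU$ can be generated from $(U[{<}t],U[t])$ with independent randomness. Summed over $t$, the right side is $I(\bV;\bU|\tilde\bU,\bY)\le H(\bU|\tilde\bU)\le n\eta\ln2$. By Jensen's inequality,
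\begin{equation}\label{eq:step1}
\frac1n\sum_t\E|f(\pi_t)-f(\pi_t')|=O(\eta^{1/4})=O(1/K).
\end{equation}

\emph{Step 2: The current bit is nearly uniform.}
Let $N_t\triangleq(U[{<}t],\tilde U[{>}t],V[{<}t],V[{>}t])$. A binary symmetric channel replaces its input by a fresh uniform bit with probability $2p$. The pair $(\tilde U[j],V[j])$ can thus be simulated from a copy $\check U[j]$ of $U[j]$ that is erased with probability $\eta'\triangleq2p\eta$, independently over $j$. The bits $V[{<}t]$ can be simulated from $U[{<}t]$. Hence
\[
H(U[t]\,|\,N_t)\ge H\big(U[t]\,\big|\,U[{<}t],\check U[{>}t]\big).
\]
As in the area theorem for erasure channels~\cite{akt}, the chain rule gives
\[
\eta'\sum_tH\big(U[t]\,\big|\,U[{<}t],\check U[{>}t]\big)=H(\bU|\check\bU)\ge H(\bU)-n(1-\eta')\ln2\ge n(\eta'\ln2-K^{-8}),
\]
where the last step uses \eqref{eq:highrate}.

Let $\tau_t$ be the total variation distance between the law of $(U[t],N_t)$ and the product of the uniform law with the law of $N_t$. Pinsker's inequality gives $2\tau_t^2\le\ln2-H(U[t]|N_t)$. Therefore $\frac1n\sum_t\tau_t^2=O(K^{-4})$, and
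\begin{equation}\label{eq:step2}
\frac1n\sum_t\sqrt{\tau_t}=O(1/K).
\end{equation}

\emph{Step 3: Comparison with a test channel.}
Fix $t$. The triple $(U[t],Z[t],O_t)$ is obtained from $(U[t],N_t)$ by drawing $Z[t]$ independently and then drawing $\bY$ given $\bV$. Let $P^*$ be the law obtained by applying the same procedure to the product law of Step~2. Then $P\le2P^*$, and the two laws of the triple are within $\tau_t$ in total variation.

Let $\pi^*\triangleq P^*(Z[t]=1|U[t],O_t)$. Summing over the values $y$ of $(U[t],O_t)$, we get
\[
\E|\pi_t'-\pi^*|\le\sum_y\big|P(y,Z[t]=1)-P^*(y,Z[t]=1)\big|+\sum_y\big|P(y)-P^*(y)\big|\le4\tau_t .
\]
It follows that
\begin{equation}\label{eq:step3}
\E f(\pi_t')\le\E^*f(\pi^*)+O(\sqrt{\tau_t}).
\end{equation}

Under $P^*$, the bit $U[t]$ is uniform and $U[t]\to V[t]\to O_t$ is a Markov chain. Let $\Delta\triangleq\min_vP^*(V[t]=v|O_t)$. The two posterior probabilities of $U[t]$ given $O_t$ are then $p*\Delta$ and $1-p*\Delta$. Thus
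\[
\E^*d(\pi^*\|p)=I^*(V[t];O_t\,|\,U[t])=H^*(U[t]\,|\,O_t)-H^*(V[t]\,|\,O_t)=\E^*r_p(\Delta).
\]
When $(U[t],O_t)=(u,o)$, the Markov property and Bayes' rule give
\[
(1-\pi^*)L(0)+\pi^*L(1)=\frac{P^*(o\,|\,u\oplus1)}{P^*(o\,|\,u)}=\frac{P^*(u\oplus1\,|\,o)}{P^*(u\,|\,o)} .
\]
The value of $\psi$ at this ratio is $B(p*\Delta)/(2P^*(u|o))$, and its conditional mean given $O_t=o$ is $B(p*\Delta)$. By \eqref{eq:Gamma} and \eqref{eq:support},
\[
\E^*f(\pi^*)=\E^*B(p*\Delta)-\beta\,\E^*r_p(\Delta)\le\Gamma(p,c)-\beta c .
\]
Together with \eqref{eq:step1}, \eqref{eq:step2}, and \eqref{eq:step3}, this proves \eqref{eq:fgoal}. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:product}}\label{app:product}

\emph{Step 1: A bound on the Chernoff exponent.}
Let $X$ be one of the $m_i$. We claim that, for all $s\in[0,1]$,
\begin{equation}\label{eq:chernoff}
\ln\E X^s\ge-\E\psi(X)-O(|\E X-1|).
\end{equation}
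Let $\alpha\triangleq(1+X)/2$ and $\ell\triangleq(X-1)/\ln X$ be the arithmetic and logarithmic means of $1$ and $X$, with $\ell=1$ when $X=1$. Write $\E_\alpha$ and $\E_\ell$ for expectations under the laws with densities $\alpha/\E\alpha$ and $\ell/\E\ell$. Note that $\E_\ell\ln X=(\E X-1)/\E\ell$ and $\ln\E\alpha$ are both $O(|\E X-1|)$. Two applications of Jensen's inequality give
\begin{align*}
\ln\E X^s&\ge\ln\E\ell+\E_\ell\ln\frac{X^s}{\ell}=\ln\E\ell-\E_\ell\ln\frac{\ell}{\sqrt X}+\Big(s-\frac12\Big)\E_\ell\ln X,\\
\ln\E\ell&\ge\ln\E\alpha+\E_\alpha\ln\frac\ell\alpha .
\end{align*}
With $v=\frac12|\ln X|$, the ratio $\ell/\sqrt X=\sinh(v)/v$ increases in $v$, and $\ell/\alpha=\tanh(v)/v$ decreases in $v$. Chebyshev's association inequality thus gives
\[
\E_\ell\ln\frac\ell{\sqrt X}=\frac{\E_\alpha\big[(\ell/\alpha)\ln(\ell/\sqrt X)\big]}{\E_\alpha[\ell/\alpha]}\le\E_\alpha\ln\frac\ell{\sqrt X}.
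\]
Combining these inequalities, we obtain $\ln\E X^s\ge-\E_\alpha\ln(\alpha/\sqrt X)-O(|\E X-1|)$. Since
\[
\E_\alpha\ln\frac{\alpha}{\sqrt X}=\frac{\E\psi(X)}{\E\alpha}=\E\psi(X)+O(|\E X-1|),
\]
the claim \eqref{eq:chernoff} follows.

\emph{Step 2: Tilting.}
We use the classical exponential change of measure (see~\cite{br}). Let $s$ minimize $\Phi(s)\triangleq\ln\E m^s$ over $[0,1]$. By \eqref{eq:chernoff}, $\Phi(s)\ge-\Psi-O(b)$. Let $P_s$ be the law with density $m^se^{-\Phi(s)}$. Under $P_s$, the pairs remain independent, $\E_s[T_i|m_i]=m_i$, and $\E_s\ln m=\Phi'(s)$.

If $0<s<1$, then $\Phi'(s)=0$. If $s=0$, then $0\le\Phi'(0)=\sum_i\E\ln m_i\le b$. If $s=1$, then by convexity of $x\ln x$,
\[
0\ge\Phi'(1)=\sum_i\frac{\E[m_i\ln m_i]}{\E m_i}\ge\sum_i\ln\E m_i\ge-O(b).
\]
So $|\Phi'(s)|=O(b)$ in all cases.

Let $\mathcal W\triangleq\{|\ln m-\Phi'(s)|\le20\theta\}$. Since $\min\{1,m\}\,m^{-s}\ge e^{-|\ln m|}$, every event $\mathcal E$ satisfies
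\begin{equation}\label{eq:tilt}
\E[\min\{1,m\}\mathbf 1_{\mathcal E}]\ge e^{-\Psi-O(b)-20\theta}\,P_s(\mathcal W\cap\mathcal E).
\end{equation}
Let $\sigma^2\le K\theta^2$ be the variance of $\ln m$ under $P_s$. If $\sigma^2\le200\theta^2$, Chebyshev's inequality gives $P_s(\mathcal W)\ge1/2$. Otherwise $20\theta/\sigma<\sqrt2$. The standard Gaussian density exceeds $1/8$ on $[-\sqrt2,\sqrt2]$, so the Berry--Esseen theorem with $h=2\theta$ gives
\[
P_s(\mathcal W)\ge\frac{5\theta}{\sigma}-\frac{4\theta}{\sigma}\ge K^{-1/2}.
\]
In both cases $P_s(\mathcal W)\ge\frac12K^{-1/2}$. Part (i) now follows from \eqref{eq:tilt}.

\emph{Step 3: The restricted expectation.}
For $|x|\le\theta$, we have $e^x-1-x=\Omega(x^2)$ and $\psi(e^x)=O(x^2)$. The tilt changes the law of each $m_i$ by a density of at least $e^{-2\theta}$. Hence
\[
\sum_i(\E_sT_i-1)=\Phi'(s)+\sum_i\E_s[m_i-1-\ln m_i]\ge\Omega(\Psi)-O(b).
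\]
Under the hypotheses of (ii), this is at least $2K^{2/3}$. By Hoeffding's inequality, the event $\mathcal E=\{\sum_iT_i\ge K+K^{2/3}\}$ has $P_s(\mathcal E)\ge1-e^{-\Omega(K^{1/3})}$. So $P_s(\mathcal W\cap\mathcal E)\ge\frac14K^{-1/2}$ for large $K$, and \eqref{eq:tilt} gives part (ii). \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Since $\Rcf\ge0$, bounded $K$ is covered by enlarging $\kappa_2$. Let $K$ be large. Choose $\gamma>0$, depending only on $a$, such that $G\ge\gamma K$ and $c_i\ge\gamma$ for all $i$. Put $A_1\triangleq2B(a)\ln2/\gamma^2$.

\emph{Step 1: Choice of test channels.}
Let $\Delta_i$ attain $\Gamma(p_{s,i},(1-A_1/K)c_i)$. By Lemma~\ref{lem:Gamma}, we may assume that it takes two values $\delta_{i,0}$ and $\delta_{i,1}$, the latter with probability $x_i$. Put $B_{i,j}\triangleq B(p_{s,i}*\delta_{i,j})\in[0,B(a)]$, and define the affine function
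\[
\Lambda(y)\triangleq\sum_i\big[(1-y_i)B_{i,0}+y_iB_{i,1}\big],\qquad y\in[0,1]^K .
\]
By concavity of $\Gamma(p_{s,i},\cdot)$, we have $\Lambda(x)\ge(1-A_1/K)G=G-O(1)$.

We coordinate the time sharing so that $\Lambda$ is nearly constant. Every vertex of the polytope $\{y\in[0,1]^K:\Lambda(y)=\Lambda(x)\}$ has at most one fractional coordinate. Choose a random vertex with mean $x$, and round its fractional coordinate at random without changing the mean. The result is a vector $Q\in\{0,1\}^K$ with $\E Q=x$ and, always,
\[
\Lambda(Q)\ge\Lambda(x)-B(a)\ge G-O(1).
\]
Let $\delta_i(Q)=\delta_{i,Q_i}$. Then
\begin{equation}\label{eq:slack}
c_i-I(V_i;\hat V_i|U,Q)=c_i-\E\,r_{p_{s,i}}(\Delta_i)\ge A_1\gamma/K .
\end{equation}

\emph{Step 2: The equivocation.}
Fix a value $q$ of $Q$ and a set $\mathcal N$ of relays with $B_{\mathcal N}\triangleq\sum_{i\in\mathcal N}B_{i,q_i}>0$. We claim that
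\begin{equation}\label{eq:equiv}
H(U\,|\,\hat V_{\mathcal N},Q=q)=O\big(B_{\mathcal N}^{-1/2}e^{-B_{\mathcal N}}\big).
\end{equation}
Put $p_i'=p_{s,i}*\delta_{i,q_i}$ and $h_i=\ln\frac{1-p_i'}{p_i'}\in[0,\theta]$. Then
\[
p_i'=\tfrac12e^{-B_{i,q_i}-h_i/2},\qquad1-p_i'=\tfrac12e^{-B_{i,q_i}+h_i/2},\qquad B_{i,q_i}=\ln\cosh(h_i/2)\le h_i^2/8 .
\]
The log-likelihood ratio of the wrong input to the true one is a sum of independent terms, equal to $h_i$ with probability $p_i'$ and to $-h_i$ otherwise. Let $\xi=\sum_{i\in\mathcal N}\pm h_i$, with independent fair signs. A change of measure gives
\[
H(U\,|\,\hat V_{\mathcal N},Q=q)=e^{-B_{\mathcal N}}\,\E\big[e^{-\xi/2}\ln(1+e^\xi)\big].
\]
The integrand is $O(e^{-|\xi|/4})$. The variance of $\xi$ is at least $8B_{\mathcal N}$, so by the Berry--Esseen theorem each unit interval has probability $O(B_{\mathcal N}^{-1/2})$. Summing over unit intervals proves \eqref{eq:equiv}.

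\emph{Step 3: The cuts.}
Consider the terms of \eqref{eq:nnc}.
\begin{itemize}
\item If $|\mathcal M|\ge\gamma K/(2B(a))$, the sum over $\mathcal M$ is at least $\ln2$, by \eqref{eq:slack} and the choice of $A_1$.
\item If $1\le|\mathcal M|<\gamma K/(2B(a))$, then $B_{\mathcal M^c}\ge\gamma K/2-O(1)$ for every $q$. By \eqref{eq:equiv}, $H(U|\hat V_{\mathcal M^c},Q)$ is exponentially small, and hence below $A_1\gamma/K$. By \eqref{eq:slack}, the term is again at least $\ln2$.
\item If $\mathcal M=\varnothing$, then $B_{\mathcal M^c}=\Lambda(q)\ge G-O(1)$. By \eqref{eq:equiv}, the term is at least $\ln2-O(K^{-1/2}e^{-G})$.
\end{itemize}
The minimum is therefore at least $\ln2-O(K^{-1/2}e^{-G})$, which is Theorem~\ref{thm:lower} in nats. \hfill$\blacksquare$

\end{document}
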